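\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\JS}{D_{\mathrm{JS}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\kl}{kl}

\title{Time-Averaged Coupling in Non-Stationary Bandits:\\ Minimax Regret and a Threshold at Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{loh} call two arms coupled when the Jensen--Shannon divergence between their reward distributions is small on average over time. We ask how much such a guarantee is worth to an agent that has to track the best arm. We determine the minimax dynamic regret, up to universal constants, for every coupling matrix, drift rate, Lipschitz constant and horizon. The answer is given by a semidefinite program, whose dual yields an optimal algorithm. It has a threshold at dimension two. Suppose that rewards drift by at most $\nu$ per round and that the arms have dimension $d$ in the coupling distance. With coupling alone, the long-run regret per round is of order $\nu^{(2-d)/(6-d)}$ when $d<2$, and it stays bounded away from zero when $d\ge2$, however slow the drift. In general, slow drift can be tracked exactly when Kolmogorov's continuity criterion with second moments holds on the arm set. Covering numbers do not determine whether this is the case.
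\end{abstract}

\section{Introduction}\label{sec:intro}

A bandit agent with many arms needs some way to transfer information between them. The usual assumption is that similar arms have similar rewards in every round. \citet{loh} proposed a weaker notion for non-stationary problems. Their \emph{degree of coupling} $\rho(a,b)$ is one minus the time average of the Jensen--Shannon divergence between the rewards of $a$ and $b$. Their algorithm, $C_3$ Thompson sampling, learns an embedding in which strongly coupled arms are close, and shares observations between neighbours. Their regret analysis concerns the stationary case, where the time average plays no role.

To see why the average matters, consider a news site with a thousand topics. Each day one topic is in the headlines, and all the others have the same low click rate. Any two topics behave identically on almost every day, so every pair is strongly coupled. Yet an agent that follows a few representative topics will nearly always miss the headline. Coupling controls each pair of arms, whereas regret depends on the maximum over all arms.

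This raises a basic question: \emph{given the degrees of coupling, what is the smallest regret that any algorithm can guarantee?}

\paragraph{Main Contributions} We answer this question up to universal constants, with no logarithmic gap and no regularity assumption on the arm set (Theorems \ref{thm:upper} and \ref{thm:main}). We then evaluate the answer in closed form for arm sets of dimension $d$, which reveals the threshold at $d=2$ (Theorem \ref{thm:rates}). Finally, we characterize the arm sets on which coupling alone suffices to track slow drift (Theorem \ref{thm:track}), and show that two sets with comparable covering numbers can fall on opposite sides (Theorem \ref{thm:cover}). We know of no earlier non-stationary regret bound in terms of this coupling measure.

\section{Related Works}

\subsection{Non-stationary and Lipschitz Bandits}

\citet{besbes} showed that periodically restarting an adversarial bandit algorithm is nearly optimal for finitely many drifting arms. We use their restarts, and our lower bound follows their plan of hiding a new problem in each block of rounds. Lipschitz bandits on general metric spaces are due to \citet{ksu}, and \citet{slivkins} combined Lipschitz conditions across arms and across time.

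The closest results are those of \citet{nguyen} and \citet{akhtar}. For $1$-Lipschitz rewards on $[0,1]$ that drift by $\nu$ per round, they give the minimax rate $T^{2/3}+T\nu^{1/4}$ up to logarithmic factors. Their algorithm does not need to know the drift, while ours does. Both papers require similarity in every round, and \citet{akhtar} list general metric spaces as future work. For known drift, the special case $L=1$ of our result gives the rate on every compact subset of Hilbert space, without logarithms. Our main interest is in large or infinite $L$, where the exponents are different.

\subsection{Bandits on Graphs}

Spectral bandits \citep{valko} assume that a fixed reward vector has small energy on a given graph, and \citet{cbs} consider static regret under such a constraint in each round. Effective resistance appears in best-arm identification on graphs \citep{thaker}, and \citet{herbster} used covers in the resistance metric for online labelling. Our algorithm also uses such a cover. In our problem no graph is given, so the conductances must be optimized, as in the network design problem of \citet{ghosh}.

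\subsection{Processes with Bounded Increments}

Controlling a random process through moments of its increments is a classical subject, going back to Kolmogorov. \citet{pisier} gave entropy conditions, and \citet{talagrand} gave finer conditions based on majorizing measures. The critical role of dimension two for second moments, and the fact that entropy conditions are not sharp, are familiar there. Our contribution is to show that a quantity of this type equals a minimax regret. Writing moment bounds as semidefinite programs is also standard \citep{bertsimas}. To handle finite horizons, we use the extension theorem of \citet{kirszbraun} and the barrier method of \citet{bss}, which \citet{sv} adapted to random vectors.

\section{Problem Formulation}\label{sec:problem}

\subsection{Coupled Arms}

Coupling is defined separately for each context, so we fix one context and omit it from the notation. Before play, the environment fixes functions $\mu_1,\dots,\mu_T:\A\to[0,1]$. In round $t$, the agent chooses $a_t\in\A$ and observes an independent Bernoulli reward with mean $\mu_t(a_t)$. The degree of coupling of \citet{loh} is
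\[
\rho(a,b)=1-\frac1T\sum_{t=1}^T \JS\big(\mu_t(a),\mu_t(b)\big),
\]
where $\JS(p,q)$ is the Jensen--Shannon divergence between two Bernoulli distributions, in nats.

The square root of $\JS$ is a Hilbert space distance \citep{fuglede}. By taking a direct sum over $t$, so is $\sqrt{1-\rho}$. Every coupling matrix therefore has an exact embedding in a Hilbert space, in which perfectly coupled arms coincide. We identify arms with their embeddings, and let $\A$ be any compact subset of a real Hilbert space with at least two points.

\subsection{Non-stationary Bandits with a Coupling Guarantee}

Fix $\nu\in[0,1]$ and $L\in[1,\infty]$. We assume that, for all arms and rounds,
\begin{align}
1-\rho(a,b)&\le\|a-b\|^2, \tag{C}\label{C}\\
|\mu_{t+1}(a)-\mu_t(a)|&\le\nu, \tag{D}\label{D}\\
|\mu_t(a)-\mu_t(b)|&\le L\|a-b\|. \tag{L}\label{L}
\end{align}
Condition \eqref{C} says that arms are at least as strongly coupled as the embedding indicates. Conditions \eqref{D} and \eqref{L} quantify the Lipschitz continuity in time and in the embedding that \citet{loh} also assume. When $L=1$, arms are about as similar in each round as \eqref{C} guarantees on average. When $L=\infty$, condition \eqref{L} is void and coupling is the only link between arms.

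\subsection{Objective}

The agent knows $\A,\nu,L$ and $T$. We study the minimax dynamic regret
\[
R_T^*=\inf_{\text{policies}}\ \sup_{\mu}\ \E\sum_{t=1}^T\Big(\max_{a\in\A}\mu_t(a)-\mu_t(a_t)\Big),
\]
where $\mu$ ranges over the sequences that satisfy \eqref{C}, \eqref{D} and \eqref{L}.

\section{Methodology}\label{sec:method}

\subsection{Complexity Measure}

\paragraph{Hidden Spread} In $n$ rounds, an agent cannot reliably detect a random perturbation whose mean square at each arm is a small multiple of $1/n$. We measure how large a gap between arms such a perturbation can create while respecting the coupling.

Throughout, a random function has finitely many possible realizations. A random function $X$ on $U\subseteq\A$ is \emph{admissible} if $\E(X_a-X_b)^2\le\|a-b\|^2$ for all $a,b\in U$. It is \emph{$n$-admissible} if, in addition, $\E X_a^2\le1/n$ for all $a\in U$. With $\osc(f)=\sup f-\inf f$, the \emph{hidden spread} of $U$ is
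\[
\Gamma_n(U)=\sup\Big\{\sqrt{\E\osc(X)^2}\ :\ X\text{ is $n$-admissible on }U\Big\}.
\]
Since $\osc(f)^2\le2\sum_af_a^2$, every finite set $V$ satisfies
\begin{equation}\label{eq:trivial}
\Gamma_n(V)\le\sqrt{2|V|/n}.
\end{equation}
For finite $V$, we show in Appendix \ref{apdx:sdp} that $\Gamma_n(V)^2$ is the value of the semidefinite program
\begin{equation}\label{eq:dual}
\begin{aligned}
\min_{c,\,g\,\ge0}\quad&\sum_{\{a,b\}\subseteq V}c_{ab}\|a-b\|^2+\frac1n\sum_{a\in V}g_a\\
\text{subject to}\quad&\osc(f)^2\le\sum_{\{a,b\}\subseteq V}c_{ab}(f_a-f_b)^2+\sum_{a\in V}g_af_a^2\quad\text{for all }f\in\R^V.
\end{aligned}
\end{equation}
The constraint amounts to one linear matrix inequality for each pair of arms.

\paragraph{Finite Horizons} Over a short horizon, two very close arms cannot differ much even once, because a single episode would violate \eqref{C}. It is then enough to look at a finite subset of the arms.

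Choose $v_1\in\A$ arbitrarily, and let $v_{m+1}$ be a point farthest from $V_m=\{v_1,\dots,v_m\}$. Call this distance $r_m$. Every arm is within $r_m$ of $V_m$, the points of $V_{m+1}$ are at least $r_m$ apart, and $r_m\downarrow0$. Moreover, $r_m$ is within a factor of two of the smallest radius at which $m$ balls cover $\A$ \citep{gonzalez}. If $\A$ is finite, then $V_m=\A$ and $r_m=0$ for $m\ge|\A|$.

For an integer block length $1\le n\le T$, define
\begin{gather}
S_n=\big\lfloor\min\{T/n,\,L^2\}\big\rfloor,\qquad
\eps_n=\min\Big\{1,\ \inf_{m\ge1}\big(\Gamma_n(V_m)+r_m\sqrt{S_n}\big)\Big\},\label{eq:eps}\\
\Psi=\min_{1\le n\le T}\big\{\eps_n+\nu(n-1)\big\}.\label{eq:psi}
\end{gather}

\subsection{Algorithm}

We regard the variables $c_{ab}$ of \eqref{eq:dual} as the conductances of an electrical network on the arms. Its energy and effective resistance are
\[
\En(f)=\sum_{\{a,b\}}c_{ab}(f_a-f_b)^2,\qquad \Res(a,b)=\sup\{(f_a-f_b)^2:\En(f)\le1\}.
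\]
Algorithm \ref{alg} keeps a shortlist of arms that are far apart in resistance. On this shortlist it runs INF, the implicitly normalized forecaster. For any fixed table of rewards in $[0,1]$ with $k$ arms and at most $n$ rounds, the expected regret of INF against each fixed arm is at most $2\sqrt{2kn}$ \citep{abl}.

\begin{algorithm}[h]
\caption{Tracking with a shortlist}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs}: block length $n\le T$, arms $V=V_m$ (if $|V|=1$, always play that arm)
\State Solve \eqref{eq:dual} to obtain $(c,g)$ and the value $\gamma^2=\Gamma_n(V)^2$
\State Add $\gamma^2/\big(\binom{|V|}{2}\|a-b\|^2\big)$ to each $c_{ab}$, so that the network is connected
\State Greedily choose a maximal set $B\subseteq V$ with $\Res(b,b')>4$ for all distinct $b,b'\in B$
\For{each block of $n$ rounds}
\State Run a new copy of INF on $B$
\EndFor
\end{algorithmic}
\end{algorithm}

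\paragraph{Algorithm Details} The two parts of the objective in \eqref{eq:dual} have separate roles. By \eqref{C}, the first part bounds the average energy of $\mu_t$, so $B$ contains a nearly optimal arm in a typical round. The second part forces $|B|\le\max\{1,2n\gamma^2\}$, so $B$ can be explored within a block. For finite $\A$, the best $n$ and $m$ are found by solving at most $T|\A|$ programs of polynomial size before play begins.

\begin{theorem}\label{thm:upper}
Under \eqref{C}, \eqref{D} and \eqref{L}, the expected dynamic regret of Algorithm \ref{alg} is at most
\[
T\Big(12\,\Gamma_n(V_m)+2r_m\sqrt{S_n}+4\nu(n-1)\Big).
\]
\end{theorem}

The proof is in Appendix \ref{apdx:upper}.

\subsection{Optimality}

Our main result is that no policy improves on this bound by more than a constant factor, on any arm set, apart from the trivial cap at $T$.

\begin{theorem}\label{thm:main}
For every $\A$, $\nu$, $L$ and $T$,
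\[
2^{-14}\,T\Psi\ \le\ R_T^*\ \le\ 12\,T\Psi.
\]
\end{theorem}

The proof is in Appendix \ref{apdx:lower}. A natural hard environment draws a new copy of the extremal $X$ in each block. This satisfies \eqref{C} only in expectation, whereas the realized sequence must satisfy it for all pairs at once. A union bound over pairs would lose a logarithm. Instead, the environment discards some of its draws, using a barrier rule that enforces all the constraints together. Each draw is kept with conditional probability at least one half, so the environment remains unpredictable.

\section{Case Studies}\label{sec:cases}

We now evaluate Theorem \ref{thm:main} on several families of arm sets. All results in this section are analytical.

\subsection{Arm Sets of Dimension $d$}

We say that $\A$ has dimension $d>0$ if $c_1m^{-1/d}\le r_m\le c_2m^{-1/d}$ for all $m$, with constants $c_1,c_2>0$. Examples are the cube $[0,1]^d$ and, for fractional $d$, the usual self-similar sets.

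\begin{theorem}\label{thm:rates}
Let $\A$ have dimension $d$ and let $\nu\in(0,1]$. Put $\theta=(2-d)/(6-d)$ if $d<2$, and $\theta=0$ if $d\ge2$. Up to factors depending only on $d,c_1,c_2$,
\[
\frac{R_T^*}{T}\ \asymp\ T^{-\frac1{d+2}}+\min\Big\{\big(\nu T^{\frac d{d+2}}\big)^{\frac13},\ \ (L^d\nu)^{\frac1{d+3}},\ \ \nu^{\theta}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{apdx:rates}. The leading term is the stationary rate. The middle term of the minimum is what discretization obtains from \eqref{D} and \eqref{L} alone, and the other two terms come from coupling. For example, on $[0,1]$ with $\nu=1/T$, the minimax regret is of order $T^{3/4}$ for $L=1$ and $T^{7/9}$ for $L=\infty$.

Table \ref{tab} shows the limit of long horizons. Below dimension two, coupling gives a guarantee that does not depend on $L$. From dimension two onwards, it improves on discretization by at most a constant factor.

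\begin{table}[h]
\centering
\caption{Order of the regret per round as $T\to\infty$. The first column of rates is the standard discretization guarantee. The other two are minimax rates from Theorem \ref{thm:rates}.}\label{tab}
\medskip
\begin{tabular}{cccc}
\toprule
Dimension & Lipschitz only & Coupling only & Both\\
\midrule
$d<2$ & $\min\{1,(L^d\nu)^{\frac1{d+3}}\}$ & $\nu^{\frac{2-d}{6-d}}$ & $\min\{\nu^{\frac{2-d}{6-d}},(L^d\nu)^{\frac1{d+3}}\}$\\[3pt]
$d\ge2$ & $\min\{1,(L^d\nu)^{\frac1{d+3}}\}$ & $1$ & $\min\{1,(L^d\nu)^{\frac1{d+3}}\}$\\
\bottomrule
\end{tabular}
\end{table}

The threshold has a simple explanation. A peak of height $h$ and radius $r$ has slope $h/r$. If it is placed at random, it covers a given arm for a fraction $r^d$ of the time. It is thus compatible with \eqref{C} when $h^2r^{d-2}$ is small. For $d<2$ a narrow peak must be low, while for $d\ge2$ a peak of constant height can be arbitrarily narrow.

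\subsection{Tracking Slow Drift}

Call $\A$ \emph{trackable} if, for $L=\infty$,
\[
\lim_{\nu\downarrow0}\ \limsup_{T\to\infty}\ R_T^*/T=0.
\]
Define the worst-case modulus of continuity $\omega$ by
\[
\omega(\delta)^2=\sup_{X\text{ admissible on }\A}\ \E\sup_{\|a-b\|\le\delta}(X_a-X_b)^2 .
\]
The condition $\omega(\delta)\to0$ says that Kolmogorov's criterion with second moments holds uniformly on $\A$: bounds on mean-square increments force continuity of the realizations.

\begin{theorem}\label{thm:track}
The following are equivalent: (i) $\A$ is trackable; (ii) $\Gamma_n(\A)\to0$ as $n\to\infty$; (iii) $\omega(\delta)\to0$ as $\delta\to0$.
\end{theorem}

The proof is in Appendix \ref{apdx:track}.

\subsection{Stars and Trees}

Worst-case regret in Lipschitz bandits is governed by covering numbers. Under coupling, they do not even determine whether tracking is possible.

\begin{theorem}\label{thm:cover}
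There are two arm sets, both with $r_m\asymp1/(\sqrt m\log(2m))$, of which one is trackable and the other is not.
\end{theorem}

The first set is a star, in which each arm deviates from a centre at a single scale. The second is a binary tree, in which deviations at many scales can add up at one arm. The proof is in Appendix \ref{apdx:cover}.

\section{Discussions}

\paragraph{Consequences for Embedding Methods} The lower bound applies to every policy built from $\A,\nu,L$ and $T$. This includes $C_3$ on the embedding $\A$, with any bandwidth and any rule for discarding old samples. When the arms fill two or more dimensions, a long-run guarantee that vanishes with the drift must therefore use an assumption beyond \eqref{C}.

\paragraph{Errors in the Embedding} An embedding learned from past data may overstate the coupling. Suppose that \eqref{C} holds only with $\beta^2\|a-b\|^2$ on the right, for an unknown $\beta\ge1$. The two steps of Appendix \ref{apdx:upper} that use \eqref{C} each lose a factor of at most $\beta$. The bound of Theorem \ref{thm:upper} is then multiplied by at most $\beta$.

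\paragraph{Limitations} We treat one context and a fixed set of valid arms, and the algorithm is tuned with $\nu$, $L$ and $T$. Like a Lipschitz condition, \eqref{C} is a one-sided guarantee. An agent told the exact future values of $\rho$ would have more information, and our lower bound does not cover it. The constants in Theorem \ref{thm:rates} depend on the scale of $\A$, so Theorem \ref{thm:main} should be used directly for sets of very small diameter.

\section{Conclusion and Future Works}

Time-averaged coupling leads to a different regret theory from similarity in every round. Its value is given by the hidden spread, together with a correction for the horizon, and a single semidefinite program supplies both the algorithm and the hard environment. It remains open whether the same rates can be reached without knowing the drift, and how information should be shared between contexts that have different coupling matrices.

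\section*{Broader Impact Statement}

This work is theoretical and uses no data. A recommender based on Algorithm \ref{alg} would never show items outside its shortlist, which matters where fair exposure is required.

\appendix
\section{Appendix}

Write $\kl$ for the Bernoulli relative entropy and $\|Z\|_2=(\E Z^2)^{1/2}$. A random vector is \emph{symmetric} if it has the same law as its negative. Apply the standard bounds $2(p-z)^2\le\kl(p,z)\le(p-z)^2/(z(1-z))$ at $z=(p+q)/2$. They give
\begin{equation}\label{eq:js}
\JS(p,q)\ge\tfrac12(p-q)^2\ \text{ on }[0,1]^2,\qquad \JS(p,q)\le\tfrac43(p-q)^2\ \text{ on }[\tfrac14,\tfrac34]^2 .
\end{equation}
In particular, \eqref{C} implies
\begin{equation}\label{eq:ms}
\frac1T\sum_{t=1}^T(\mu_t(a)-\mu_t(b))^2\le2\|a-b\|^2 ,
\end{equation}
so each $\mu_t$ is continuous and attains its maximum.

\subsection{Properties of the Hidden Spread}\label{apdx:sdp}

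\begin{lemma}\label{lem:sdp}
Let $V\subseteq\A$ be finite with $|V|\ge2$, and let $\gamma=\Gamma_n(V)$. Then $\gamma>0$, and program \eqref{eq:dual} attains its minimum, which equals $\gamma^2$. Moreover, there is a symmetric $n$-admissible $X$ on $V$ all of whose realizations satisfy $\osc(X)=\gamma$ and $\max_a|X_a|\le\gamma$.
\end{lemma}

\begin{proof}
For each pair $e=\{a,b\}$, let $u_e\in\R^V$ be the difference of the two coordinate vectors, and let $\ell_e=\|a-b\|$. Consider the program
\[
\max\ \sum_eu_e^\top M_eu_e\quad\text{subject to}\quad M_e\succeq0,\quad \Sigma=\sum_eM_e,\quad u_e^\top\Sigma u_e\le\ell_e^2,\quad\Sigma_{aa}\le1/n .
\]
Its feasible set is compact. Taking every $M_e$ to be a small multiple of the identity gives a strictly feasible point. Hence its value $P$ is positive and attained, and the dual attains the same value. The dual minimizes $\sum_ec_e\ell_e^2+\frac1n\sum_ag_a$ over $c,g\ge0$, subject to $\sum_{e'}c_{e'}u_{e'}u_{e'}^\top+\operatorname{diag}(g)\succeq u_eu_e^\top$ for every $e$. This is \eqref{eq:dual}.

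Given an $n$-admissible $X$, let $e(X)$ be a pair attaining $\osc(X)$, and put $M_e=\E[XX^\top\mathbf 1\{e(X)=e\}]$. These matrices are feasible and have value $\E\osc(X)^2$. Thus $\gamma^2\le P$.

Conversely, write the optimal $M_e$ as sums of rank-one matrices, and list all the terms as $x_ix_i^\top$. Then $\tilde\gamma^2:=\sum_i\osc(x_i)^2\ge P$. Discard the constant vectors $x_i$. If all entries of a remaining $x_i$ have the same sign, subtract the entry closest to zero from each of them. These operations preserve all differences and do not increase any squared entry. Afterwards $\min x_i\le0\le\max x_i$.

Let $X$ take each of the values $\pm\tilde\gamma x_i/\osc(x_i)$ with probability $\osc(x_i)^2/(2\tilde\gamma^2)$. Then $\E XX^\top=\sum_ix_ix_i^\top$, so $X$ is $n$-admissible. Also $\osc(X)=\tilde\gamma$ and $\max_a|X_a|\le\tilde\gamma$. Therefore $P\le\tilde\gamma^2\le\gamma^2\le P$.
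\end{proof}

\begin{lemma}\label{lem:ext}
Let $X$ be $n$-admissible on a finite set $V\subseteq\A$, and not identically zero. There are an integer $1\le p\le|V|$, a linear image $Y\in\R^p$ of $X$ with $\E YY^\top=I$, and a $1$-Lipschitz map $a\mapsto x_a$ from $\A$ to $\R^p$ such that
\[
X_v=\langle x_v,Y\rangle\ \ (v\in V),\qquad \|x_a\|^2\le1/n\ \text{ and }\ |\langle x_a,Y\rangle|\le\max_{v\in V}|X_v|\ \ (a\in\A).
\]
Consequently, $\Gamma_n(V_m)\uparrow\Gamma_n(\A)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Let the entries of $Y$ be an orthonormal basis of the span of the random variables $X_v$, and let $x_v$ be the coordinates of $X_v$. Then $v\mapsto x_v$ is $1$-Lipschitz and $\|x_v\|^2\le1/n$. Kirszbraun's theorem states that a $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space. Take such an extension, and compose it with the nearest-point projection onto the convex hull of $\{x_v\}$. The result is still a $1$-Lipschitz extension, and both bounds follow by convexity.

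Thus $\langle x_a,Y\rangle$ is an $n$-admissible extension of $X$ to $\A$. It follows that $\Gamma_n(V_m)$ is non-decreasing in $m$ and at most $\Gamma_n(\A)$. An admissible function on $\A$ has finitely many realizations, each of positive probability, so each realization is Lipschitz. Since $\bigcup_mV_m$ is dense, the limit is $\Gamma_n(\A)$.
\end{proof}

\subsection{Proof of the Regret Bound in Theorem \ref{thm:upper}}\label{apdx:upper}

We use two classical facts about a finite connected network and a subset $B$ of its vertices \citep{lp}. First, every function on $B$ has a unique extension of least energy. This extension is linear in the function and obeys the maximum principle. Its energy equals the energy of the original function in a connected network $\tilde c$ on $B$, so the two networks have the same resistances between points of $B$. Second, the theorem of \citet{foster} states that $\sum_{\{b,b'\}\subseteq B}\tilde c_{bb'}\Res(b,b')=|B|-1$.

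\begin{lemma}\label{lem:short}
The shortlist satisfies $|B|\le\max\{1,2n\gamma^2\}$, and $\max_Vf-\max_Bf\le2\sqrt{\En(f)}$ for all $f\in\R^V$.
\end{lemma}

\begin{proof}
By maximality, every $a\in V$ has some $b\in B$ with $\Res(a,b)\le4$. This gives the second claim.

For the first, suppose that $k=|B|\ge2$. For $b\in B$, let $h_b$ be the least-energy extension of the indicator of $b$ from $B$ to $V$. Then $h_b\ge0$, $\sum_bh_b=1$ and $\osc(h_b)=1$. All resistances within $B$ exceed $4$, so Foster's theorem gives
\[
\sum_{b\in B}\En(h_b)=2\sum_{\{b,b'\}}\tilde c_{bb'}\le\frac{k-1}2 .
\]
Step 3 only increases $\En$, so the constraint in \eqref{eq:dual} still holds. Apply it to each $h_b$ and sum. Since $\sum_bh_b(a)^2\le1$ and $\sum_ag_a\le n\gamma^2$, we obtain $k\le k/2+n\gamma^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We split the regret into three parts. If $|V|=1$, only the first is present.

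\emph{From $\A$ to $V$.} Fix a round $t$ and an arm $a$, and take $v\in V$ within $r_m$ of $a$. Choose an interval of $n$ rounds containing $t$. By \eqref{eq:ms}, some round $s$ in this interval has $|\mu_s(a)-\mu_s(v)|\le r_m\sqrt{2T/n}$. Moving from $s$ to $t$ adds at most $2\nu(n-1)$. If $L<\infty$, we also have the bound $Lr_m$ from \eqref{L}. Since $\min\{T/n,L^2\}\le2S_n$,
\[
\max_\A\mu_t-\max_V\mu_t\le2\nu(n-1)+2r_m\sqrt{S_n}.
\]

\emph{From $V$ to $B$.} After Step 3, $\sum c_{ab}\|a-b\|^2\le2\gamma^2$. Hence \eqref{eq:ms} gives $\frac1T\sum_t\En(\mu_t)\le4\gamma^2$. By Lemma \ref{lem:short} and the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^T\Big(\max_V\mu_t-\max_B\mu_t\Big)\le4\gamma T .
\]

\emph{Learning within $B$.} There is no loss if $|B|=1$. Otherwise $|B|\le2n\gamma^2$. The arm that is best in $B$ at the start of a block stays within $2\nu(n-1)$ of the best in $B$ throughout that block. Condition on the table of rewards and then average. The expected regret of INF against this arm is at most $2\sqrt{2|B|n}\le4n\gamma$. There are at most $2T/n$ blocks, so this part is at most $8\gamma T+2\nu(n-1)T$.

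Adding the three parts proves the theorem.
\end{proof}

\subsection{Proof of the Minimax Rate in Theorem \ref{thm:main}}\label{apdx:lower}

The upper bound follows from Theorem \ref{thm:upper} and $R_T^*\le T$. For the lower bound, we first construct the rule that discards draws. It uses the upper barrier of \citet{bss}.

\begin{lemma}\label{lem:barrier}
Let $Y_1,\dots,Y_S$ be independent copies of a random vector $Y\in\R^p$ with $\E YY^\top=I$. There are sets $K_s=-K_s$ such that the vectors $Z_s=Y_s\mathbf 1\{Y_s\in K_s\}$ have the following properties. The set $K_s$ is determined by $Z_1,\dots,Z_{s-1}$. Given these, $Y_s\in K_s$ with probability at least $1/2$. In every realization,
\[
\sum_{s=1}^SZ_sZ_s^\top\preceq4(p+S)I .
\]
\end{lemma}

\begin{proof}
For $M\prec uI$, let $\Phi_u(M)=\tr(uI-M)^{-1}$. Put $u_s=4p+4s$ and $M_s=\sum_{i\le s}Z_iZ_i^\top$. We maintain the invariant that $M_s\prec u_sI$ and $\Phi_{u_s}(M_s)\le1/4$. It holds for $s=0$.

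At step $s$, write $M=M_{s-1}$, $N=(u_sI-M)^{-1}$ and $\Delta=\Phi_{u_{s-1}}(M)-\Phi_{u_s}(M)$. Diagonalizing $M$ shows that $\Delta\ge4\tr N^2$ and $\tr N\le1/4$. Define
\[
U(y)=\frac{y^\top N^2y}{\Delta}+y^\top Ny,\qquad K_s=\{y:U(y)\le1\}.
\]
The conditional mean of $U(Y_s)$ is $\tr N^2/\Delta+\tr N\le1/2$. Markov's inequality gives the claimed probability.

If $Z_s=0$, the invariant is clearly preserved. If $Z_s=y\ne0$, then $1-y^\top Ny\ge y^\top N^2y/\Delta>0$, so $M+yy^\top\prec u_sI$. By the Sherman--Morrison formula,
\[
\Phi_{u_s}(M+yy^\top)=\Phi_{u_s}(M)+\frac{y^\top N^2y}{1-y^\top Ny}\le\Phi_{u_s}(M)+\Delta=\Phi_{u_{s-1}}(M).\qedhere
\]
\end{proof}

The next lemma produces the reward patterns for $S_n$ consecutive blocks.

\begin{lemma}\label{lem:patterns}
Fix $n\le T$, write $S=S_n$ and $\eps=\eps_n$, and suppose that $\eps>0$. There are random functions $F_1,\dots,F_S:\A\to[-\eps/2,\eps/2]$ with the following properties.
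\begin{enumerate}[label=(\alph*)]
\item In every realization, $\sum_s(F_s(a)-F_s(b))^2\le12S\|a-b\|^2$ for all $a,b\in\A$.
\item Conditionally on $F_1,\dots,F_{s-1}$, the function $F_s$ is symmetric, $\E F_s(a)^2\le2/n$ for all $a\in\A$, and $\E\max_\A F_s\ge\eps/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\eps/(2\sqrt S)$, and let $m$ be the smallest index with $r_m\le\delta$. By \eqref{eq:eps}, $\gamma:=\Gamma_n(V_m)\ge\eps/2$. In particular $m\ge2$, and $V_m$ consists of $m$ points at mutual distances at least $r_{m-1}>\delta$.

A symmetric $F$ has $\E\max F=\frac12\E\osc(F)$. For the last claim in (b), it is therefore enough that $\osc(F_s)\ge\eps/2$ with conditional probability at least $1/2$.

\emph{Case 1: $m\ge2S$.} For $v\in V_m$, let $\psi_v(a)=\frac\eps2(1-2\|a-v\|/\delta)_+$. These functions are $2\sqrt S$-Lipschitz and have oscillation $\eps/2$. At most one of them is non-zero at any arm. At step $s$, draw a uniform $v\in V_m$ and an independent uniform sign. Set $F_s=\pm\psi_v$ if $v$ has not been drawn before, and $F_s=0$ otherwise. The first alternative has conditional probability at least $1/2$.

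Each $\psi_v$ is used at most once. Hence at most two terms in (a) are non-zero, and their sum is at most $8S\|a-b\|^2$. By \eqref{eq:trivial}, $\eps^2/4\le\gamma^2\le2m/n$. The conditional mean of $F_s(a)^2$ is thus at most $\eps^2/(4m)\le2/n$.

\emph{Case 2: $m<2S$.} Take $X$ on $V_m$ from Lemma \ref{lem:sdp}, and multiply it by $\eps/(2\gamma)\le1$. It remains symmetric and $n$-admissible, and now $\osc(X)=\eps/2$ and $\max|X_v|\le\eps/2$. Lemma \ref{lem:ext} gives a symmetric $Y\in\R^p$ with $p<2S$, and vectors $x_a$ for all $a\in\A$. Apply Lemma \ref{lem:barrier} to $Y$, and set $F_s(a)=\langle x_a,Z_s\rangle$. Then $|F_s|\le\eps/2$, and
\[
\sum_s(F_s(a)-F_s(b))^2\le4(p+S)\|x_a-x_b\|^2\le12S\|a-b\|^2 .
\]
Condition on $Z_1,\dots,Z_{s-1}$. The function $F_s$ is symmetric because $K_s=-K_s$. Also $\E F_s(a)^2\le\|x_a\|^2\le1/n$, and $\osc(F_s)\ge\eps/2$ whenever $Y_s\in K_s$. Since the earlier $F_i$ are functions of the earlier $Z_i$, this proves (b).
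\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{Block length.} Dividing a random function by $\sqrt2$ shows that $\Gamma_{n-1}\le\sqrt2\,\Gamma_n$ for $n\ge2$. Also $S_{n-1}\le2\min\{T/n,L^2\}\le4S_n$. Hence $\eps_{n-1}\le2\eps_n$.

Let $n$ be the smallest integer in $[1,T-1]$ with $\nu n\ge\eps_n$, or let $n=T$ if there is none. If $n>1$, then $\nu(n-1)<\eps_{n-1}\le2\eps_n$. So in all cases $\Psi\le3\eps_n$. Write $\eps=\eps_n$ and $S=S_n$. We may assume that $\eps>0$.

\emph{Environment.} Let $G=\lfloor T/(nS)\rfloor\ge1$, so that $T/2\le GSn\le T$. Concatenate $G$ independent copies of the sequence in Lemma \ref{lem:patterns} to obtain $F_1,\dots,F_{GS}$. For $1\le u\le n$, let $w(u)=\min\{u,n+1-u\}/n$ if $n<T$, and $w(u)=1$ if $n=T$. In both cases $w\le1$ and $\sum_uw(u)\ge n/4$. With $\kappa=1/32$, set
\[
\mu_{(j-1)n+u}(a)=\tfrac12+\kappa\,w(u)F_j(a)\qquad(1\le j\le GS,\ 1\le u\le n),
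\]
and set $\mu_t=1/2$ in the remaining rounds. The whole sequence is drawn before play.

Every realization satisfies the three conditions. All means lie in $[1/4,3/4]$, so \eqref{eq:js} and (a) give
\[
1-\rho(a,b)\le\frac43\,\kappa^2\,\frac{nG}{T}\,12S\|a-b\|^2\le\|a-b\|^2 ,
\]
which is \eqref{C}. By (a), each $\mu_t$ has Lipschitz constant at most $\kappa\sqrt{12S}\le L$, which is \eqref{L}. If $n=T$, the environment is stationary. If $n<T$, then $w$ changes by at most $1/n$ per round, and $w(1)=w(n)=1/n$. Each mean therefore changes by at most $\kappa\eps/n\le\nu$ per round, including at the ends of blocks. This is \eqref{D}.

\emph{Regret in one block.} Fix a policy, which we may take to be deterministic by conditioning on its random seed. Fix $j$, and condition on $F_1,\dots,F_{j-1}$ and on the history before block $j$. Given the earlier patterns, this history is independent of $F=F_j$. So $F$ still satisfies (b).

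Let $P_F$ be the law of the arms and rewards in the block given $F$. Let $P_0$ be their law when all means in the block equal $1/2$. Note that $P_0$ does not depend on $F$. For $|x|\le1/4$, we have $\kl(\frac12,\frac12+x)=-\frac12\log(1-4x^2)\le4x^2$. The chain rule and (b) give
\[
\E_F\,\mathrm{KL}(P_0\,\|\,P_F)\le4\kappa^2\sum_{t\text{ in block }j}\E_{P_0}\E_F\,F(a_t)^2\le8\kappa^2 .
\]
By the inequalities of Pinsker and Jensen, $\E_F\mathrm{TV}(P_0,P_F)\le2\kappa=1/16$. Symmetry gives $\E_F\E_{P_0}F(a_t)=0$. Since $\osc(F)\le\eps$, it follows that $\E_F\E_{P_F}F(a_t)\le\eps/16$. The expected regret in round $u$ of the block is therefore at least
\[
\kappa\,w(u)\Big(\frac\eps8-\frac\eps{16}\Big)=\frac{w(u)\,\eps}{512}.
\]

Regret is non-negative in the remaining rounds. Summing over blocks, the expected total regret is at least
\[
GS\cdot\frac n4\cdot\frac{\eps}{512}\ \ge\ \frac{T\eps}{4096}\ \ge\ 2^{-14}\,T\Psi .
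\]
Some realization of the environment has regret at least this average.
\end{proof}

\subsection{Proof of the Rates in Theorem \ref{thm:rates}}\label{apdx:rates}

\begin{lemma}\label{lem:entropy}
For every integer $k\ge1$,
\begin{align}
\eps_n&\ge\min\Big\{1,\ \sqrt{k/n},\ r_k\sqrt{S_n},\ r_k\sqrt{k/8}\Big\},\label{eq:lo}\\
\eps_n&\le\sqrt{2k/n}+\min\Big\{r_k\sqrt{S_n},\ \ 2\sum_{j\ge0}\sqrt{2^jk}\;r_{2^jk}\Big\}.\label{eq:hi}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:lo}, assume that $r_k>0$. The terms of \eqref{eq:eps} with $m\le k$ are at least $r_k\sqrt{S_n}$. For $m>k$, draw $v$ uniformly from $V_{k+1}$ and put $X_a=h(1-2\|a-v\|/r_k)_+$. At most one choice of $v$ makes $X_a$ non-zero, so
\[
\E X_a^2\le\frac{h^2}k,\qquad\E(X_a-X_b)^2\le\frac{8h^2}{kr_k^2}\|a-b\|^2 .
\]
Thus $X$ is $n$-admissible for $h=\min\{\sqrt{k/n},r_k\sqrt{k/8}\}$. Its oscillation on $V_m$ is $h$.

The first bound in \eqref{eq:hi} follows from \eqref{eq:trivial} with $m=k$. The second is the classical chaining argument. Link each point of $V_{2^{j+1}k}\setminus V_{2^jk}$ to a nearest point of $V_{2^jk}$. There are at most $2^jk$ such links, each of length at most $r_{2^jk}$. For an admissible $X$, the largest absolute increment along these links has $\|\cdot\|_2$-norm at most $\sqrt{2^jk}\,r_{2^jk}$. Every point of $\bigcup_mV_m$ reaches $V_k$ using at most one link of each level. Together with \eqref{eq:trivial} on $V_k$, this gives
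\[
\Gamma_n(\A)\le\sqrt{2k/n}+2\sum_{j\ge0}\sqrt{2^jk}\;r_{2^jk}.
\]
Letting $m\to\infty$ in \eqref{eq:eps} shows that $\eps_n\le\Gamma_n(\A)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Let $k_1=(nS_n)^{d/(d+2)}$ and $k_2=n^{d/2}$. Both are at least $1$, and
\[
\sqrt{k/n}\le k^{-1/d}\sqrt{S_n}\iff k\le k_1,\qquad\sqrt{k/n}\le k^{1/2-1/d}\iff k\le k_2 .
\]
Using \eqref{eq:lo} with $k=\lfloor\min\{k_1,k_2\}\rfloor$ gives $\eps_n\gtrsim\min\{1,\sqrt{k_1/n},\sqrt{k_2/n}\}$.

For the reverse inequality, \eqref{eq:hi} with $k=\lfloor k_1\rfloor$ gives $\eps_n\lesssim\sqrt{k_1/n}$. If $d<2$, the series in \eqref{eq:hi} is $O(k^{1/2-1/d})$, so $k=\lfloor k_2\rfloor$ gives $\eps_n\lesssim\sqrt{k_2/n}$. If $d\ge2$, then $\eps_n\le1\le\sqrt{k_2/n}$. Substituting $S_n\asymp\min\{T/n,L^2\}$, we find $\eps_n\asymp q(n)$, where
\[
q(x)=\min\Big\{T^{\frac d{2d+4}}x^{-\frac12},\ \ (L^d/x)^{\frac1{d+2}},\ \ x^{-\frac{(2-d)_+}4}\Big\}\qquad(x\ge1).
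\]

The function $q$ is non-increasing, and $q(1)=1\ge\nu$. Replacing $\nu(n-1)$ by $\nu n$ therefore changes $q(n)+\nu(n-1)$ by a factor of at most two. We claim that
\[
\Psi\asymp\min_{1\le n\le T}\{q(n)+\nu n\}\asymp q(T)+\inf_{x\ge1}\{q(x)+\nu x\}.
\]
Indeed, the middle expression is at least each of the two terms on the right. For the other direction, given $x$, take $n=\min\{\lceil x\rceil,T\}$.

Since $(2-d)_+/4\le1/(d+2)$ and $L\ge1$, we have $q(T)=T^{-1/(d+2)}$. For $C\ge1$ and $\alpha\ge0$, balancing the two terms gives
\[
\inf_{x\ge1}\{Cx^{-\alpha}+\nu x\}\asymp C^{\frac1{1+\alpha}}\nu^{\frac\alpha{1+\alpha}}.
\]
Applied to the three terms of $q$, this yields $(\nu T^{d/(d+2)})^{1/3}$, $(L^d\nu)^{1/(d+3)}$ and $\nu^\theta$. Theorem \ref{thm:main} completes the proof.
\end{proof}

\subsection{Proof of the Tracking Criterion in Theorem \ref{thm:track}}\label{apdx:track}

\begin{proof}
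\emph{(i)$\iff$(ii).} Let $L=\infty$ and fix $n$. We have seen that $\eps_n\le\min\{1,\Gamma_n(\A)\}$. As $T\to\infty$, we have $S_n\to\infty$. Fix $m_0$. Each term of \eqref{eq:eps} with $m<m_0$ either tends to infinity or has $V_m=\A$. Each term with $m\ge m_0$ is at least $\Gamma_n(V_{m_0})$. By Lemma \ref{lem:ext}, $\eps_n\to\min\{1,\Gamma_n(\A)\}$.

For $\nu>0$, only the indices $n\le1+1/\nu$ matter in \eqref{eq:psi}. Hence
\[
\lim_{T\to\infty}\Psi=\min_{n\ge1}\big\{\min\{1,\Gamma_n(\A)\}+\nu(n-1)\big\}.
\]
As $\nu\downarrow0$, this tends to $\inf_n\min\{1,\Gamma_n(\A)\}$. Since $\Gamma_n(\A)$ is non-increasing in $n$, the equivalence follows from Theorem \ref{thm:main}.

\emph{(iii)$\implies$(ii).} Moving each arm to a nearest point of $V_k$ gives $\Gamma_n(\A)\le2\omega(r_k)+\sqrt{2k/n}$. Let $n\to\infty$, and then $k\to\infty$.

\emph{(ii)$\implies$(iii).} Given $n$, choose $k$ with $r_k\le n^{-1/2}$. Let $X$ be admissible on $\A$, and let $\Pi$ be the orthogonal projection onto the span of the random variables $X_v$, $v\in V_k$. The residual $X_a-\Pi X_a$ is admissible, because projections are contractions. It is also $n$-admissible, because
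\[
\|X_a-\Pi X_a\|_2\le\min_{v\in V_k}\|X_a-X_v\|_2\le r_k .
\]
In an orthonormal basis $Y$ of the span, $\Pi X_a=\langle x_a,Y\rangle$, where $a\mapsto x_a$ is $1$-Lipschitz and $\E\|Y\|^2\le k$. It follows that $\omega(\delta)\le\Gamma_n(\A)+\delta\sqrt k$. Let $\delta\to0$, and then $n\to\infty$.
\end{proof}

\subsection{Construction of the Arm Sets in Theorem \ref{thm:cover}}\label{apdx:cover}

\begin{proof}
Let $\lambda_j=2^{-j/2}/j$. Take orthonormal vectors $e_z$ indexed by the non-empty finite binary words $z$, and write $\sigma|j$ for the first $j$ letters of $\sigma$. Define the compact sets
\[
\A_{\rm star}=\{0\}\cup\{\lambda_{|z|}e_z\}_z,\qquad
\A_{\rm tree}=\Big\{\sum_{j\ge1}\lambda_je_{\sigma|j}:\sigma\in\{0,1\}^{\mathbb N}\Big\}.
\]
For $j\ge1$, each set is covered by $2^j$ balls of radius $2\lambda_j$. For the star, use as centres $0$ and the words shorter than $j$. For the tree, use one point for each prefix of length $j$. Each set also contains $2^{j+1}$ points at mutual distances at least $\lambda_{j+1}$. Hence $r_m\asymp\lambda_j$ for $2^j\le m<2^{j+1}$, which is the stated order.

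\emph{The star is trackable.} An admissible $X$ satisfies
\[
\E\sup_{|z|\ge j}(X_z-X_0)^2\le\sum_{i\ge j}2^i\lambda_i^2=\sum_{i\ge j}i^{-2}.
\]
There are fewer than $2^j$ other arms, including $0$. By \eqref{eq:trivial},
\[
\Gamma_n(\A_{\rm star})\le\sqrt{2^{j+1}/n}+2\Big(\sum_{i\ge j}i^{-2}\Big)^{1/2}.
\]
Letting $n\to\infty$ and then $j\to\infty$ shows that $\Gamma_n(\A_{\rm star})\to0$.

\emph{The tree is not trackable.} Given $n$, choose $j\ge1$ with $2^j\ge n$. Let $\tau$ be a uniform word of length $2j$, and put
\[
X_\sigma=\frac15\sum_{i=j+1}^{2j}\frac1i\,\mathbf 1\{\sigma|i=\tau|i\}.
\]
The $i$th summand has $\|\cdot\|_2$-norm $\lambda_i$, and $\sum_{i\ge l}\lambda_i\le(2+\sqrt2)\lambda_l$ for every $l$. Therefore $\|X_\sigma\|_2\le\lambda_{j+1}\le n^{-1/2}$.

Suppose that $\sigma$ and $\sigma'$ first differ at position $l$. Their arms are then at distance at least $\sqrt2\lambda_l$. The summands with $i<l$ cancel in $X_\sigma-X_{\sigma'}$, so
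\[
\|X_\sigma-X_{\sigma'}\|_2\le\tfrac25(2+\sqrt2)\lambda_l\le\sqrt2\,\lambda_l .
\]
Thus $X$ is $n$-admissible. It vanishes when $\sigma$ and $\tau$ have different first letters, and it equals $\frac15\sum_{i=j+1}^{2j}1/i\ge1/10$ when $\sigma$ extends $\tau$. So $\Gamma_n(\A_{\rm tree})\ge1/10$ for every $n$.

Both claims now follow from Theorem \ref{thm:track}.
\end{proof}

\end{document}
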